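# λ-Confluent Context Rewriting Systems Cannot Be Learned Properly

Claude

*Autonomous unpublished manuscript*

**Abstract.** λ-confluent context rewriting systems can be parsed greedily, and they can be identified in the limit by a learner whose intermediate hypotheses need not be λ-confluent. We ask whether a learner can keep to λ-confluent hypotheses. All systems considered are length-reducing and have no auxiliary symbols. We show that, for some constant k₀, no recursively enumerable family of λ-confluent systems represents all languages of binary λ-confluent clearing restarting automata with contexts of length k₀, even up to finitely many words. Hence these languages cannot be identified by λ-confluent hypotheses, from informant or from queries, whatever time and data are allowed. An oracle makes such identification from informant possible exactly when it decides the halting problem. Moreover, for every consistent recursively axiomatized extension of Peano arithmetic, one of these languages has no provably λ-confluent system. For clearing restarting automata with contexts of length one, proper learning is possible.

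**Keywords:** grammatical inference, context rewriting systems, λ-confluence, proper learning.

## 1. Introduction

In Gold's model of identification in the limit [9], a learner receives examples of a language and keeps proposing hypotheses. It cannot tell when it has arrived at a correct one, so one wants every hypothesis to have the properties for which the class of models was chosen. A learner whose hypotheses all belong to that class is called *proper*. For finite automata this requirement is harmless, both for learning from examples and for learning from queries [1].

String rewriting offers one route beyond the regular languages. Eyraud, de la Higuera and Janodet [7] infer delimited string-rewriting systems, and Černo [3] infers *context rewriting systems*, which accept a word if it can be reduced to the empty word λ. The most restricted of these are the *clearing restarting automata* [4], which can only delete factors. The useful systems are the *λ-confluent* ones, in which every reduction of an accepted word leads to λ. They can be run in any order and without backtracking. In group theory the same condition defines Dehn systems [6].

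Černo's algorithm identifies λ-confluent systems in the limit, but it is not proper. Its intermediate hypotheses may fail to be λ-confluent, and they are interpreted by left-most rewriting. The report [3] asserts that this relaxation is unavoidable. The reason it gives is the theorem of Otto and Mráz [13], which extends work of Otto [12]: λ-confluence is not recursively enumerable, even for clearing restarting automata.

That theorem does not settle the matter. A proper learner does not have to recognize all λ-confluent systems. It only has to find one for each target language. For example, λ-confluence remains non-enumerable when auxiliary symbols are allowed. But such systems accept Church-Rosser languages, which have confluent descriptions with auxiliary symbols [14], and those descriptions can be enumerated. Likewise, when hypotheses are arbitrary programs, a learner from text can always be made to conjecture only languages that it can learn [8]. The real question is whether the λ-confluent *languages* have an effective syntax in the sense of Gurevich [10]. That is, can some enumerable family of λ-confluent systems represent all of them?

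We prove that, for length-reducing systems without auxiliary symbols, the answer is no (Theorem 3.1). The targets are clearing restarting automata over two letters with a fixed context length. The hypotheses may have arbitrary contexts and right-hand sides, and may be wrong on finitely many words. The results of [12, 13] concern the difficulty of checking one given system, whereas this result concerns all systems for a language at once.

The proof must therefore control systems that we have not designed. Our target words contain two signals that race towards each other and leave a mark where they meet. A computation is then simulated, and the position of the mark affects acceptance only if the computation halts. We show that every λ-confluent system for such a language has to let both signals run and has to follow the simulation. Both facts can be checked effectively, so the λ-confluence of that system implies that the computation does not halt. Signals that shorten the tape as they cross it come from [4] and [3, Example 4.5]. The arithmetic simulation uses the encoding of Minsky [11] and Conway [5].

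Section 2 fixes the notation. Section 3 states the main theorem and derives its consequences for learning. Section 4 constructs the target languages, and Section 5 completes the proof. Section 6 treats contexts of length one, and Section 7 concludes.

## 2. Theoretical Background

**Definition 2.1** ([3, 4]). A *context rewriting system* (CRS) over Σ is a finite set of instructions (x, z → t, y), where x ∈ {λ, ¢}Σ\*, y ∈ Σ\*{λ, \$} and z, t ∈ Σ\*. We always require |z| > |t|. The instruction allows the step uzv ⊢ utv if x is a suffix of ¢u and y is a prefix of v\$. The language of a CRS M is L(M) = {w ∈ Σ\* | w ⊢\* λ}. The system is *λ-confluent* if u ⊢\* λ and u ⊢\* v imply v ⊢\* λ.

A *clearing restarting automaton* (cl-RA) is a CRS in which always t = λ. It is a *k-cl-RA* if its contexts have length at most k. Extending contexts in all possible ways gives the equivalent convention of [3], in which they have length exactly k unless they contain a sentinel. Except in Section 6, all CRS are over Σ = {0, 1}.

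Membership in L(M) is decidable, so failure of λ-confluence is recursively enumerable. Two languages are *finite variants* if their symmetric difference is finite. An instruction is *valid* for a language L if each of its steps has both ends in L or neither.

**Lemma 2.1.** *Let λ ∈ L. A CRS M is λ-confluent with L(M) = L if and only if all its instructions are valid for L and every nonempty word of L is reducible.*

*Proof.* Necessity is immediate. Conversely, under the two conditions every maximal reduction from a word of L stays in L and ends in λ, while no reduction from outside L reaches λ. □

A FRACTRAN program is a finite list of positive fractions. One step multiplies a positive integer by the first *applicable* fraction, that is, the first one that gives an integer. The program halts if there is none. Such programs simulate register machines, with one prime for each register and each state [5, 11]. We can therefore fix a program F, involving only primes p ≥ 13, for which

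Halt = {e ≥ 0 | F halts when started on 17·13^e}

is a complete recursively enumerable set.

## 3. Proper Learning

**Definition 3.1.** A *sample* is a pair (S⁺, S⁻) of disjoint finite sets of words with λ ∉ S⁻. It is a sample *for L* if S⁺ ⊆ L and S⁻ ∩ L = ∅. A *learner* is an algorithm that maps samples to CRS. It *identifies* L if there is a sample for L such that, on all samples for L containing it, the learner returns a system for L. It is *proper* for a class of languages if it returns a λ-confluent system on every sample for a language of the class.

No efficiency is required. Let 𝓛_k be the class of languages of λ-confluent k-cl-RA. For k ≥ 1, every sample is a sample for a language of 𝓛_k, since the instructions (¢, w → λ, \$) with w ∈ S⁺ ∖ {λ} form a λ-confluent system.

**Theorem 3.1.** *There are a constant k₀ ≥ 1 and a computable sequence M₀, M₁, … of k₀-cl-RA over {0, 1} with the following properties.*

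1. *M_e is λ-confluent for every e ∉ Halt.*
2. *Let 𝓕 be a family of λ-confluent CRS that contains, for every e ∉ Halt, a system whose language is a finite variant of L(M_e). Then Halt is decidable relative to every oracle that can enumerate 𝓕. In particular, 𝓕 is not recursively enumerable.*

The proof occupies Sections 4 and 5. We first draw the consequences.

**Corollary 3.1.** *Let k ≥ k₀.*

1. *No proper learner identifies all languages of 𝓛_k, or of any larger class.*
2. *A proper learner with an oracle can identify all languages of 𝓛_k if and only if Halt is decidable relative to the oracle.*
3. *No algorithm learns 𝓛_k from membership and equivalence queries while submitting only λ-confluent CRS.*

*Proof.* The outputs of a proper learner on all samples form an enumerable family of λ-confluent systems. Theorem 3.1 gives (1) and the necessity in (2).

An oracle for Halt decides λ-confluence. With it, return the first λ-confluent k-cl-RA, in a fixed enumeration, that is consistent with the sample. This learner is proper and identifies every language of 𝓛_k.

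For (3), consider the finite dialogues in which every equivalence query receives a counterexample and the labels form a sample. They can be enumerated, and each is a correct dialogue for a finite target. The systems submitted in them, or immediately after them, again form a family excluded by Theorem 3.1. □

If the context length of the targets is unrestricted, even a bounded number of exceptions is impossible.

**Corollary 3.2.** *Suppose a learner identifies all languages of λ-confluent cl-RA. For every m there is a chain of samples S₁ ⊆ … ⊆ S_m on which it returns m different systems, none of them λ-confluent.*

*Proof.* The target class is closed under finite variations that retain λ. To see this, extend all contexts to a length exceeding that of the changed words, and discard the instructions that use both sentinels. The remaining instructions are valid for the variant and reduce all but finitely many of its words. Add (¢, w → λ, \$) for each remaining nonempty word, and apply Lemma 2.1.

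Suppose there is a longest chain as in the statement. Let S be its last sample, or the empty sample if the chain is empty. On samples containing S, the learner returns λ-confluent systems apart from finitely many exceptional systems. For each e ∉ Halt it returns, on some such sample, a system for a finite variant of L(M_e). Enumerate the non-exceptional outputs. For each exceptional system whose language is a finite variant of some L(M_e) with e ∉ Halt, add one such M_e. This family contradicts Theorem 3.1. □

**Corollary 3.3.** *For every consistent recursively axiomatized extension of Peano arithmetic there is a language in 𝓛_{k₀} for which the theory proves no CRS to be λ-confluent.*

*Proof.* Failure of λ-confluence has a finite witness, so the theory proves it whenever it occurs. By consistency, the provably λ-confluent systems are λ-confluent. They can be enumerated, so Theorem 3.1 applies. □

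In the same way, every decidable sufficient condition for λ-confluence loses languages of 𝓛_{k₀}. One example is confluence of the string-rewriting system with the rules xzy → xty, in which the sentinels are treated as letters [2].

## 4. The Target Languages

### 4.1. Arithmetic

Let Π consist of 13, 17 and the primes that occur in F. For a positive integer v, define μ(v) by the first case that applies.

1. If 7 | v, then μ(v) = 11·13/7.
2. If 3 | v, then μ(v) = f/3, where f is the first fraction of F applicable to v. If there is none, μ(v) = 5/3.
3. If a prime of Π divides v, then μ(v) = 1/p for the least such prime p.
4. If 25 | v, then μ(v) = 1/5.
5. Otherwise μ(v) = 1.

Thus the exponent of 7 is an input, which is copied to 11 and 13. The exponent of 3 is a clock, and a factor 5 records that F halted in time.

Fix a power of two T > 2 max μ. Put ρ(v) = μ(v)/T, and define g(v) = ρ(v)v when T² | v. Call v a *start number* if T² | v, 17 divides v exactly once, and neither 5, nor 11, nor any other prime of Π divides v.

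Choose a multiple E₀ of 3T² such that ρ(v) and the property of being a start number depend only on v mod E₀. The *ratios* are the values of ρ and the number 1/2. Let θ be the product of all their numerators and denominators, and put

E = θE₀, D = θE, Q = θD.

Multiplication or division by a ratio takes multiples of Q, D, E to multiples of D, E, E₀, respectively.

The following notions depend on e. A number is *good with outcome 2* if iterating g zero or more times takes it to 11^e·T. It is *good with outcome 1* if iterating g takes it to 5·11^e·T.

Let O_e be the set of numbers whose prime factors lie in {3, 5, 7, 11} ∪ Π and whose exponents of 7 and 11 sum to e. Call v *admissible* if v ≡ T^s·y (mod Q) for some y ∈ O_e and some s such that T^s is divisible by the largest power of two dividing Q.

**Lemma 4.1.**

1. *Every good number is T^s·y with y ∈ O_e. For every y ∈ O_e, the number T^s·y is good for all large s.*
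2. *Some good start number has outcome 1 if and only if e ∈ Halt.*
3. *For positive rationals σ, σ′ and a rational δ ≠ 0, only finitely many pairs of good numbers satisfy v/σ − v′/σ′ = δ.*
4. *The admissible residues modulo Q are computable from e, and each contains arbitrarily large good numbers. Every good number above a bound computable from e is admissible and divisible by T².*

*Proof.* The map g removes one factor T and multiplies the odd part by μ. This preserves membership of the odd part in O_e, in both directions. Cases 1–4 in turn bring every y ∈ O_e to 11^e or 5·11^e, where it stays. This proves (1).

A good start number therefore has the form T^s·3^t·7^e·17. Its outcome is 1 exactly when F halts on 17·13^e after fewer than t steps. This gives (2).

A good number T^s·y is at most 5·11^e·T/(min ρ)^s. So s tends to infinity with the number, at a computable rate. Along infinitely many pairs in (3), the left side would have unbounded 2-adic valuation, which is impossible. The same estimate gives the last claim of (4).

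The admissible residues are found by closing finite sets of residues under multiplication. Finally, increasing s by multiples of the order of T modulo the odd part of Q preserves the residue in the definition of admissibility. By (1), it eventually gives good numbers. □

### 4.2. A string-rewriting system

The alphabet Γ contains the letters ◁, ▷, a, b, c, # and the *heads* A, B, X, Y₁, Y₂, Z, R_r, L_r. Here r ranges over the residues modulo E that are divisible by T, and indices are read modulo E.

The heads R_r and L_r are *mobile* if T² | r. They then have the ratio ρ(r) and move right and left, respectively. The head X is mobile, has ratio 1/2 and moves left. In (R1) and (R2) the head on the left side is mobile and ρ denotes its ratio. The system S_e has these rules.

- **(R1)** R_r a^(D+1) → a^(ρD) R_r a, and a^(D+1) h → a h a^(ρD) for h = L_r or h = X.
- **(R2)** For 1 ≤ m ≤ D:
  - R_r a^m b → a^(ρm) L_{ρm} b and ◁ a^m L_r → ◁ R_{ρm} a^(ρm), if m ≡ r (mod E);
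  - ◁ a^m X → ◁ R_{m/2} a^(m/2), if m/2 is a start number.
- **(R3)** ◁ R_v a^v b → ◁ Y_d b and ◁ a^v L_v b → ◁ Y_d b, for (v, d) = (11^e·T, 2) and (v, d) = (5·11^e·T, 1).
- **(R4)** Y_d b⁴ → b^d Y_d, Y_d # → Z, Z b⁴ → b Z, and Z c ▷ → B ▷.
- **(R5)** A b¹⁷ → b⁸ A b and b¹⁷ B → b B b⁸.
- **(R6)** A b¹⁶ ▷ → b⁸ B ▷, ◁ b¹⁶ B → ◁ A b⁸, ◁ A b⁸ ▷ → ◁▷, and ◁ b⁸ B ▷ → ◁▷.
- **(R7)** A b¹⁶ B → X b⁴ # and b² X → X b.

All rules are length-reducing, and only (R3) depends on e. Let W_e be the set of words that reduce to ◁▷.

A word is *well formed* if it has one of the following types.

- **Type 0:** ◁ aⁿ bⁱ A b^m B b^j c ▷, with n ≥ 1.
- **Type 1:** ◁ aⁿ bⁱ X b^l # b^j c ▷, with n ≥ 1.
- **Type 2:** ◁ aⁿ h a^(n′) b^l # b^j c ▷, with n + n′ ≥ 1 and h one of R_r, L_r, X.
- **Type 3:** ◁ bⁱ Y_d b^l # b^j c ▷, ◁ bⁱ Z b^j c ▷, ◁ bⁱ A b^j ▷, ◁ bⁱ B b^j ▷, or ◁▷.

Inspection of the rules shows that predecessors and successors of well-formed words are well formed. So all words of W_e are well formed. A well-formed word that is not of type 0 has at most one successor.

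Rules (R5) and (R6) test for powers of two by repeated halving. If ◁ bⁱ A b^j ▷ ∈ W_e, then i + j/2 is a power of two. If J is a large power of two, then ◁ b^J A b^(2J) ▷ ∈ W_e. The symmetric statements hold for B. By (R4), the word ◁ Y_d b^l # b^j c ▷ belongs to W_e exactly when (l, j) passes the following test.

**Test d:** 4 | l, 4 | j, and dl + j is a power of two that is at least 32.

**Definition 4.1.** Consider a word of type 1 or 2 with a mobile head of ratio ρ. Let p be the number of letters a behind the head and m the number ahead of it. In type 1 we have p = 0 and m = n. The *value* of the word is p + ρm. Its *tail* is (l + i/2, j), where i = 0 in type 2. The word is *live* if:

- m ≥ 1, E | p, i is even and l + i/2 ≥ 1; and
- m ≡ r (mod E) when the head is R_r or L_r, and m/2 is a start number when the head is X.

Let v be the value of a live word. If its head is X, then v is a start number. Otherwise v/ρ = p/ρ + m is congruent to r modulo E₀, so

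v = g(v/ρ). (4.1)

**Lemma 4.2.**

1. *A live word belongs to W_e if and only if its value is good, with outcome d say, and its tail passes test d.*
2. *A word of type 1 or 2 in W_e is live, unless its head is immobile. In that case it contains at most 5·11^e·T letters a.*
3. *If e ∉ Halt, every step of S_e has both ends in W_e or neither.*

*Proof.* A live word with value v and tail (l, j) reduces to ◁ R_v a^v b^l # b^j c ▷ or ◁ a^v L_v b^l # b^j c ▷. If T² | v, that word is live with value g(v). Otherwise only (R3) can apply. This proves (1).

For (2), an immobile head must be removed by (R3) at once. A mobile head must complete its sweep by (R2), and (R3) eventually needs a letter b. This forces all conditions of liveness except E | p. The sweep produces a head with index v − p modulo E and with v letters a ahead of it. This head must in turn be removed by (R2) or (R3), and both require the index v. Hence E | p.

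For (3), it suffices to consider a word of type 0. If m is not a positive multiple of 16, all its reductions get stuck in type 0. Otherwise each maximal reduction passes through a word

◁ aⁿ b^(i+8s) X b⁴ # b^(j+8s′) c ▷, where s + s′ = m/16 − 1.

Either all these words are live or none is. If they are live, their common value n/2 is a start number, which cannot have outcome 1 by Lemma 4.1(2). Their tails differ by multiples of (4, −8), and test 2 is invariant under this change. So all of them belong to W_e or none does. □

**Example 4.1.** The factor A b³² B reduces to b⁸ X b⁴ # if A moves first, and to X b⁴ # b⁸ if B moves first. The contributions to the tail are (8, 0) and (4, 8). They give the same 2l + j but different l + j. Thus test 2 ignores where the heads meet, whereas test 1 does not.

### 4.3. Encoding by clearing instructions

**Lemma 4.3.** *There are a finite set 𝒞 ⊆ {0,1}⁺ of blocks, a map π : 𝒞 → Γ⁺ and constants κ and k₀, all independent of e, with the following properties.*

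- **(E1)** *Every w ∈ 𝒞\* has a unique factorization into blocks. Whether a position is a block boundary depends only on the κ symbols of ¢w\$ on each side of it.*
- **(E2)** *Each γ ∈ Γ has one plain block ⟨γ⟩, with π(⟨γ⟩) = γ. Every other block belongs to a rule α → β of some S_e. Its image is β, and it is longer than ⟨β⟩ and shorter than ⟨α⟩. Here ⟨·⟩ and π are extended to morphisms.*
- **(E3)** *Put Ŵ_e = {λ} ∪ {w ∈ 𝒞\* | π(w) ∈ W_e}. From e one can compute a k₀-cl-RA M_e which, if e ∉ Halt, is λ-confluent and accepts Ŵ_e.*

*Proof.* For a rule α → β, let α′ be the suffix of α of length |β| + 1. As e varies, only finitely many pairs q = (α′, β) arise. We use *atoms*: the letters of Γ, a blank ∘, and two brackets [_q and ]_q for each pair q. Number the atoms 0, …, n − 1 and write atom number i as 0^(n+i)1. Deleting a single binary factor can then remove an atom, or merge two or more consecutive atoms into any one atom.

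Let ⟨γ⟩ consist of γ followed by h blanks, where h ≥ 2|β| + 3 for all rules. We pass from ⟨α⟩ to ⟨β⟩ by the following chain of deletions.

1. Merge all atoms up to and including the first two atoms of ⟨α′⟩ into [_q.
2. Merge the last two blanks into ]_q.
3. Remove the letters of Γ between the brackets, one at a time. This leaves h(|β| + 1) − 3 ≥ (h + 2)|β| blanks. Turn them into ⟨β⟩ by merging pairs of blanks and removing the surplus, in a fixed order depending only on q.
4. Remove [_q, and then remove ]_q.

Let 𝒞 consist of the plain blocks and all words strictly inside these chains. The latter depend only on q, and we map them to β. This gives (E2).

Atoms end at the symbols 1. A bracket [_q begins a block. That block ends at the first ]_q among the next (h + 1)(|β| + 1) − 2 atoms if there is one, and otherwise consists of the bracket and all these atoms. A bracket ]_q that is not matched in this way ends the block ⟨β⟩]_q. The remaining atoms form plain blocks. All these decisions are local, which proves (E1).

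Every step U → V of a chain has the form U₁zU₂ → U₁U₂, with |U₁| and |U₂| bounded independently of e. For every step of a chain for a rule of S_e, put into M_e all instructions

(xU₁, z → λ, U₂y).

Here x consists of the last κ symbols of ¢w₁ and y of the first κ symbols of w₂\$, for some w₁, w₂ ∈ 𝒞\*; we take the whole word if it is shorter. Add the instruction (¢, ⟨◁▷⟩ → λ, \$). All contexts have length at most a constant k₀.

By (E1), in any word of 𝒞\* that contains xUy or xVy, the two ends of U or V are block boundaries. So a step of a chain instruction has both ends in 𝒞\* or neither. In the first case the two images under π are equal or are related by a rule of S_e. For e ∉ Halt, Lemma 4.2(3) now shows that all instructions are valid for Ŵ_e.

A nonempty word of Ŵ_e contains a block that is not plain, or contains ⟨α⟩ for a rule α → β, or equals ⟨◁▷⟩. In each case it is reducible. Lemma 2.1 gives (E3). □

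This proves Theorem 3.1(1). We call w ∈ 𝒞\* an *encoding* of π(w), and we transfer the terms type, live, value and tail to encodings. Letters of Γ in an encoding are always counted in its image.

## 5. Certificates of Non-Halting

In Sections 5.1–5.3 we fix e ∉ Halt and an arbitrary λ-confluent CRS N whose language is a finite variant of Ŵ_e. Constants may depend on e and N.

### 5.1. Moves

Every sufficiently long w ∈ Ŵ_e is reducible by N, and its successor w′ again lies in Ŵ_e. The two words agree outside a factor of bounded length. By (E1), we can therefore write

w = w₁Uw₂, w′ = w₁Vw₂,

where w₁, w₂ ∈ 𝒞\* and U, V ∈ 𝒞⁺ have bounded length. We can arrange that the instruction used, together with its contexts, lies inside U apart from sentinels. Call such a pair (U, V) a *move*, and call π(U) its *window*. There are finitely many moves. Let ω bound the lengths of all π(U) and π(V).

If the instruction uses ¢, then π(U) and π(V) begin with ◁. If it uses \$, they end with ▷. Hence a move is a step of N wherever U occurs as a sequence of blocks in an encoding of a well-formed word. Moreover,

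xπ(U)y ∈ W_e ⇔ xπ(V)y ∈ W_e for all but finitely many pairs (x, y). (5.1)

Indeed, the step ⟨x⟩U⟨y⟩ ⊢ ⟨x⟩V⟨y⟩ preserves membership in L(N). If a sentinel prevents this step, then neither word in (5.1) is well formed.

By (E2), a window without a head has only one encoding. Since V is shorter than U, such a move must change the image: π(U) ≠ π(V).

**Lemma 5.1.** *No move has its window in b\*#b\*.*

*Proof.* For d = 1, 2, place the window in a word ◁ Y_d b^l # b^j c ▷ ∈ W_e with l and j large. By (5.1), the move replaces it by another word of b\*#b\*. Say it changes l by δ and j by δ′. Large powers of two at bounded distance are equal, so dδ + δ′ = 0 for both values of d. Thus δ = δ′ = 0, a contradiction. □

### 5.2. Following the computation

Call two values v and v′ *adjacent* if v′ = v, v′ = g(v) or v = g(v′).

**Lemma 5.2.** *The following holds for all large K. Let w be a live encoding with admissible value and at least K letters a. Suppose that the runs of b on both sides of # have length at least K, and that the first entry of the tail is at least K + ω. Then N has a step from w to a live encoding w′ with the same tail, an adjacent value, and at least K letters b immediately before #.*

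The word w need not belong to Ŵ_e.

*Proof.* Let v be the value of w. Fix a run of a in π(w) of length at least K/2, and call it the *long run*. An *inflation* of w is obtained by inserting Δ plain blocks ⟨a⟩ into the long run, and any numbers of plain blocks ⟨b⟩ into the runs next to #. For large K, the word w and its inflations contain the same sequences of blocks with images of length at most ω.

*Existence of a move.* By Lemma 4.1(4) there are arbitrarily large good numbers ṽ ≡ v (mod Q). Take Δ = ṽ − v if the long run is behind the head, and Δ = (ṽ − v)/ρ if it is ahead. Then D | Δ, and the inflation is live with value ṽ. For a large power of two J, give it the tail (J, 2J) if ṽ has outcome 2, and the tail (J, J) if ṽ has outcome 1. By Lemma 4.2(1), this inflation belongs to Ŵ_e.

So a move applies to the inflation, and hence to w. Fix this move and let w′ be its result on w. By Lemma 5.1 its window does not contain #. From now on we insert the additional blocks outside the window, in both w and w′. By (5.1), the large accepted inflations of w give accepted inflations of w′. These contain a and #, so they have type 1 or 2. By Lemma 4.2(2) they are live. Since D | Δ, the word w′ is live as well. Let v′ be its value.

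*The tail.* The window lies on one side of #. So the move changes at most one entry of the tail, and by a bounded amount. A pair near (J, 2J) cannot pass test 1, because 3J is far from every power of two. It can pass test 2 only if 2l + j = 4J. Similarly, a pair near (J, J) can pass only test 1, and only if l + j = 2J. In both cases the change is zero.

*The value.* Put ν(w) = v if the long run is behind the head of w, and ν(w) = v/ρ if it is ahead. Define ν(w′) in the same way, using the head of w′. Inflation raises both numbers by Δ. For infinitely many Δ, both inflated words have good values. Lemma 4.1(3) therefore gives ν(w) = ν(w′). Call this number ν.

Say that w or w′ is *entering* if its head is X and the long run is ahead of it. An entering word has value ν/2. By (4.1), any other has value ν or g(ν). So v and v′ are adjacent, provided that both words are entering or neither is.

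Suppose that exactly one is entering, and let v₁ be its value. Inflate both words with Δ = 2(ṽ − v₁), where ṽ is a large good start number. Choose the tail so that the entering word becomes an accepted live word with value ṽ. By (5.1) and Lemma 4.2(2), the other inflated word is live too. That word is not entering and was live before inflation, so E | Δ by Definition 4.1. But for large s we may take either ṽ = T^s·7^e·17 or three times this number. These choices give values of Δ that are incongruent modulo 3, although 3 | E. This is a contradiction.

*The run before #.* If w′ has type 2, the length of this run is the first entry of the tail. If w′ has type 1 and w does not, at most ω letters b precede X in w′. In both cases the run has length at least K.

Finally, let both words have type 1. Both are entering, so they have the same n and the same tail. For fixed n and tail, decreasing l by one makes the plain encoding longer by |⟨b⟩|. The only block of w that can fail to be plain belongs to the rule b²X → Xb. By (E2), w therefore exceeds its plain encoding by less than |⟨b⟩| symbols. Since w′ is shorter than w, the length l cannot have decreased. □

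### 5.3. The race

**Lemma 5.3.** *For every K there are z, z₀, z₁ ∈ 𝒞\* such that N reduces z to both z₀ and z₁ without using sentinels, and*

π(z_ε) = b^(i_ε) X b^(l_ε) # b^(j_ε) for ε = 0, 1.

*Here i_ε is even, l_ε ≥ K + ω and j_ε ≥ K. The pair (l₀ + i₀/2, j₀) passes test 1, and the pair (l₁ + i₁/2, j₁) fails it.*

*Proof.* By Lemma 4.1, we can fix n such that n/2 is a good start number and no other good number lies within distance ω of it. Let J be a large power of two. In this proof, O(1) may depend on K but not on J. We start from the plain encoding of

◁ aⁿ b^J A b^(4J) B b^J c ▷,

which belongs to W_e by Lemma 4.2.

Define the *mass* as i + m/2 + j for a word of type 0, and as i + 2l + j for a word of type 1. Rules (R5) and (R7) preserve it. For an accepted word of either type, half the number of letters a is a good start number. Its outcome is 2, so the mass is a power of two.

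Consider a move on an accepted word of type 0 or 1 that has n letters a, mass 4J and i, j ≥ J/2. The heads are far from the letters a, so the result again has type 0 or 1. The number n and the mass can change only by bounded amounts, so neither changes.

It follows that the window contains a head. A window without a head cannot contain #, by Lemma 5.1. It could therefore change only n and a single run of b, and the two invariants exclude this. So all moves take place near the heads and use no sentinels. Each changes i and j by at most ω.

The number of letters b is 4J + m/2 in type 0, and 4J − l in type 1. The length of an encoding is |⟨b⟩| times this number, plus O(1).

Suppose now that the word has type 0 and that m exceeds a suitable constant m₀. The blocks around A then also occur around A in an encoding of ◁ b^J A b^(2J) ▷ ∈ W_e. Some move applies to that encoding. Its window contains A, since otherwise it would change exactly one run by a bounded amount, and i + j/2 would cease to be a power of two. This move applies to our word as well, and it leaves B and j unchanged. Symmetrically, some move at B leaves A and i unchanged.

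We form two reductions. The first uses only such moves at A, and the second only such moves at B, until m ≤ m₀. Encodings get shorter, so both reductions reach this point, and m ≤ 4J + O(1) throughout. In particular, i and j stay above J/2. At the end we have j = J in the first reduction and j = 3J + O(1) in the second.

Continue both reductions by arbitrary moves. Each move shortens the encoding. So after O(1) further moves there are at most 4J − K − ω letters b, and the word has type 1 with l ≥ K + ω. These moves change i and j by O(1).

Both resulting words are accepted. So i is even, and both entries of the tail are divisible by 4. The mass is 4J, so the sum of the two entries is 2J + j/2. This is 5J/2 + O(1) in the first word and 7J/2 + O(1) in the second.

Choose t, a multiple of 4, so that adding t to the first sum gives 4J. The second sum then becomes 5J + O(1), which is not a power of two. Put z = ⟨b^J A b^(4J) B b^(J+t)⟩. The two reductions can be carried out inside z, and they give z₀ and z₁. □

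### 5.4. Proof of the main theorem

Now let e and the CRS N be arbitrary. A live word has value at least min ρ times its number of letters a. By Lemma 4.1(4) we can thus compute K_e such that, if a live word has at least K_e letters a and a good value, then this value is admissible and divisible by T².

**Definition 5.1.** A *certificate* for (e, N) consists of a number K ≥ K_e and words z, z₀, z₁ that satisfy the following three conditions.

- **(C1)** The words have the properties stated in Lemma 5.3, with l_ε ≥ K in place of l_ε ≥ K + ω.

Put τ_ε = (l_ε + i_ε/2, j_ε). Let Λ be the set of live encodings that have tail τ₀ or τ₁ and at least K letters b immediately before #.

- **(C2)** From every word of Λ with at least K letters a and an admissible value, N has a step to a word of Λ with the same tail and an adjacent value.
- **(C3)** A word of Λ with fewer than K letters a belongs to L(N) if and only if it belongs to Ŵ_e.

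**Lemma 5.4.** *It is decidable whether given data form a certificate for (e, N).*

*Proof.* Conditions (C1) and (C3) are finite checks. Since the tails are fixed, Λ is contained in a computable finite union of families x⟨a⟩^p y⟨a⟩^m y′, with p and m variable. Within each family, membership in Λ, the value, admissibility and adjacency are described by linear conditions and congruences on the exponents.

The one-step relation of N is a rational transduction. So the steps between two such families, written as quadruples of exponents, form the Parikh image of a rational relation. This set is effectively semilinear [15]. Hence (C2) is a sentence of Presburger arithmetic, and it is decidable. □

**Lemma 5.5.** *Let N be λ-confluent.*

1. *If e ∉ Halt and L(N) is a finite variant of Ŵ_e, then (e, N) has a certificate.*
2. *If (e, N) has a certificate, then e ∉ Halt.*

*Proof.* For (1), choose K ≥ K_e large enough for Lemma 5.2, and larger than the length of every word on which L(N) and Ŵ_e disagree. Lemma 5.3 gives (C1), and Lemma 5.2 gives (C2). All words of Λ are longer than K, which gives (C3).

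For (2), suppose that e ∈ Halt. By Lemma 4.1(2) there is a good start number v with outcome 1. By (C1), the word w = ⟨◁ a^(2v)⟩ z ⟨c▷⟩ reduces to both words

w_ε = ⟨◁ a^(2v)⟩ z_ε ⟨c▷⟩, ε = 0, 1.

They belong to Λ and have value v.

Consider a word of Λ with at least K letters a whose value is good with outcome 1. This value is admissible and divisible by T². So (C2) applies, and the adjacent value it provides is again good with outcome 1. As N is length-reducing, w_ε therefore reduces to a word u_ε ∈ Λ with fewer than K letters a. This word has tail τ_ε and a good value with outcome 1.

The tail τ₀ passes test 1 and τ₁ fails it. By Lemma 4.2(1) and (C3), u₀ ∈ L(N) and u₁ ∉ L(N). Both are descendants of w, which contradicts the λ-confluence of N. □

*Proof of Theorem 3.1(2).* By Lemmas 4.3 and 5.5,

e ∉ Halt ⇔ some N ∈ 𝓕 has a certificate for e.

By Lemma 5.4, an oracle that can enumerate 𝓕 can thus enumerate the complement of Halt. Since Halt is recursively enumerable, the oracle decides it. □

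## 6. Clearing Restarting Automata and Pushdown Automata

Some lower bound on the context length is needed in Corollary 3.1. The following argument adapts the reduction to deterministic pushdown automata that Otto [12] used for monadic systems. We use Sénizergues' theorem that equivalence of such automata is decidable [16].

**Theorem 6.1.** *Over any alphabet, λ-confluence is decidable for 1-cl-RA. Hence a proper learner identifies all languages of 𝓛₁.*

*Proof.* Extend the contexts of M to length exactly one. A deterministic pushdown automaton reads w\$, starting with the stack ¢. On reading a symbol y, it removes z from the stack as long as the stack ends in xz for some instruction (x, z → λ, y), always choosing the first such instruction. It then pushes y. It accepts if the final stack is ¢\$.

This automaton performs a maximal reduction of M. Its language L contains λ, and every nonempty word of L is reducible. If M is λ-confluent, then L = L(M). By Lemma 2.1, M is therefore λ-confluent exactly when all its instructions are valid for L.

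With a new symbol ◊, the instruction (x, z → λ, y) is valid exactly when

{u◊v | uxzyv ∈ ¢L\$} = {u◊v | uxyv ∈ ¢L\$}.

Both sides are effectively deterministic context-free, so equality is decidable. The learner returns the first λ-confluent 1-cl-RA, in a fixed enumeration, that is consistent with the sample. □

## 7. Conclusions

For length-reducing systems without auxiliary symbols, λ-confluence cannot be guaranteed by any effective choice of hypotheses without losing languages. This already holds for binary clearing restarting automata with a fixed context length. The relaxation made in [3] is therefore necessary for these targets, independently of running time and sample size.

The constant k₀ obtained here is large. We do not know whether 𝓛_k can be learned properly for 2 ≤ k < k₀. Our proof also uses length reduction to keep the meeting point of the two signals in place. It leaves open whether terminating hypotheses that may preserve or increase length admit an effective syntax for these languages without auxiliary symbols.
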